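\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theo}{Theorem}
\newtheorem{col}{Corollary}
\newtheorem{lem}{Lemma}
\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathcal N}

\title{A Tight Gaussian Bound of Spectral Tails for a Matrix Martingale with Bounded Jumps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $X_0=A,X_1,\dots,X_m$ be a martingale of Hermitian matrices with $\|X_k-X_{k-1}\|\le c_k$, and let $\sigma^2=\sum_k c_k^2$. We prove that the expected number of eigenvalues of $X_m$ at or above any level is at most $C_*\approx4.73$ times the corresponding number for $A+\sigma ZI$, where $Z$ is a standard Gaussian variable. The constant is an explicit integral. It is the best one that is valid for all dimensions and all initial matrices, even in the limit of equal and small jumps, where the scalar constant is $2$. For each initial matrix, allowed to have arbitrarily high multiplicity, we also express the tight bound as an infimum over scalar functions. When $A=0$ is imposed, we show that the best dimension-free constant lies between $e^2/2$ and $2e^3/9$.
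\end{abstract}

\section{Introduction and preliminary}

The Azuma--Hoeffding inequality \cite{A67,H63} is not tight, and for real martingales the loss is well understood. When all jumps are bounded by one constant, Bentkus \cite{B01} found the exact one-sided tail bound at integer levels. Dzindzalieta \cite{D13} treated real levels, and Kato \cite{K19} obtained the exact two-sided bound at integer levels. The extremal martingale at integer levels is a stopped simple random walk. As noted in \cite{K19}, the tight one-sided bound at $r$ standard deviations tends to $2Q(r)$ as the number of steps grows, whereas the Azuma--Hoeffding bound is $e^{-r^2/2}$. Here and below,
\[
\varphi(r):=\frac{e^{-r^2/2}}{\sqrt{2\pi}},\qquad Q(r):=\int_r^\infty\varphi(u)\,du .
\]
Kato expressed the hope that tight forms of other concentration inequalities could be found as well. We take up this question for matrix martingales.

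Let $X_0,\dots,X_m$ be random Hermitian $d\times d$ matrices adapted to a filtration $\{\mathcal F_k\}$, and let $X_0=A$ be nonrandom. We assume that, almost surely,
\begin{equation}\label{eq:ass}
\E(X_k|\mathcal F_{k-1})=X_{k-1},\qquad \|X_k-X_{k-1}\|\le c_k,\qquad \sum_{k=1}^mc_k^2\le\sigma^2,
\end{equation}
where $\|\cdot\|$ is the operator norm and $c_k$ and $\sigma>0$ are constants. We write $\lambda_1(X)\ge\dots\ge\lambda_d(X)$ for the eigenvalues of $X$, and $\N_x(X)$ for the number of those that are at least $x$. Scalar functions act on matrices by the spectral calculus. The method of Ahlswede and Winter \cite{AW02} gives the matrix Azuma--Hoeffding inequality
\begin{equation}\label{eq:AH}
\E\,\N_x(X_m)\le\inf_{\theta>0}e^{-\theta x+\theta^2\sigma^2/2}\,\tr e^{\theta A},
\end{equation}
whose right side is $d\,e^{-x^2/2\sigma^2}$ when $A=0$ and $x>0$. Tropp \cite{T12} proved versions with a finer, matrix-valued variance. Exponential bounds in operator algebras are given in \cite{SM14,JLZ26}.

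We replace the right side of (\ref{eq:AH}) by a constant times $\tr Q((x-A)/\sigma)$, and we determine the best constant. For real martingales, Gaussian bounds with a constant factor go back to Eaton and Pinelis (see \cite{P06}), and the best factor for Rademacher sums was found in \cite{BD15}. We know of no earlier determination of such a factor for matrix martingales.

The scalar answer does not carry over. An off-diagonal jump pushes two eigenvalues apart whatever its sign is, so a matrix martingale can raise an eigenvalue with certainty by lowering another one. This is the repulsion familiar from Dyson's Brownian motion \cite{D62}. We show that such $2\times2$ operations account for the whole of the worst case.

Several ingredients have precedents. The equivalence between a martingale inequality and the existence of a special function is Burkholder's idea \cite{B84}. The independent copy and the trace estimate in section \ref{sec:l1} follow Mackey et al.\ \cite{MJCFT14}. The threshold $\sqrt3$, beyond which our special function is a multiple of $Q$, already occurs in scalar problems \cite{BGH01,NVV22}.

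Section \ref{sec:main} states the results and reduces them to four lemmas. Sections \ref{sec:l1}--\ref{sec:l4} contain the proofs. Section \ref{sec:asym} compares the bounds for $A=0$, and section \ref{sec:con} concludes.

\section{Main claim}\label{sec:main}

For $0<a<\sqrt3$, put $u(a):=(1+\sqrt{1+a^2})/a$. We define the continuous function
\[
\psi(a):=\begin{cases}
0,&a\le0,\\
\frac12(u^2-1)(u^2-2)\,\varphi(u)\ \text{ with }u=u(a),&0<a<\sqrt3,\\
\varphi(a),&a\ge\sqrt3,
\end{cases}
\]
and we set
\begin{equation}\label{eq:C}
C_*:=\left(\int_{\sqrt3}^\infty\frac{u^4-3}{u^2-1}\,\varphi(u)\,du\right)^{-1}\approx4.73,
\qquad F(a):=C_*\int_a^\infty\psi(b)\,db .
\end{equation}
We have $\psi\le\varphi$ and $\int\psi=1/C_*$ (see Appendix \ref{app:min} and \ref{app:int}). Hence $F=1$ on $(-\infty,0]$ and $F\le C_*Q$, with equality on $[\sqrt3,\infty)$.

\begin{theo}\label{th:1}
Under (\ref{eq:ass}), for every $x\in\R$,
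\begin{equation}\label{eq:main}
\E\,\N_x(X_m)\le\tr F\Bigl(\frac{x-A}\sigma\Bigr)\le C_*\,\tr Q\Bigl(\frac{x-A}\sigma\Bigr).
\end{equation}
The constant $C_*$ is tight in the following sense. Let $0<C<C_*$, $x\in\R$ and $\sigma>0$. There is a real diagonal matrix $A$ such that, for every sufficiently large $m$, some real symmetric martingale starting at $A$ satisfies (\ref{eq:ass}) with $c_k=\sigma/\sqrt m$, has nonrandom eigenvalues, and has $\N_x(X_m)>C\,\tr Q((x-A)/\sigma)$.
\end{theo}

The trace on the right of (\ref{eq:main}) equals $\E\,\N_x(A+\sigma ZI)$. It never exceeds the right side of (\ref{eq:AH}), and for $A=0$ and large $x/\sigma$ it is smaller by a factor of order $x/\sigma$.

\begin{col}\label{col:1}
Under (\ref{eq:ass}), for every $x\in\R$ and $1\le j\le d$,
\[
\mathbb P\Bigl(\max_{0\le k\le m}\lambda_j(X_k)\ge x\Bigr)\le\frac{C_*}j\sum_{i=1}^dQ\Bigl(\frac{x-\lambda_i(A)}\sigma\Bigr).
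\]
No smaller constant is valid simultaneously for all $d$, $j$ and $A$.
\end{col}

To see this, stop the martingale when $\lambda_j$ first reaches $x$, and apply (\ref{eq:main}) and Markov's inequality. For the last assertion, take $j=\N_x(X_m)$ in the examples of Theorem \ref{th:1}.

Our second result concerns one initial matrix. We call a $C^1$ function $f:\R\times[0,\sigma^2]\to[0,\infty)$ \emph{admissible} if $f(y,s)\ge1$ for $y\ge x$, $f_s\ge0$, and
\begin{equation}\label{eq:adm}
\frac{f_y(y,s)-f_y(z,s)}{y-z}\le f_s(y,s)+f_s(z,s)\qquad(y\ne z).
\end{equation}
Subscripts denote partial derivatives in the first and second variables.

\begin{theo}\label{th:2}
Fix a Hermitian matrix $A$, $x\in\R$ and $\sigma>0$. Let $T(A,x,\sigma)$ be the supremum of $L^{-1}\E\,\N_x(X_m)$ over all integers $L,m\ge1$ and all martingales that start at $A\otimes I_L$ and satisfy (\ref{eq:ass}). Then
\[
T(A,x,\sigma)=\inf\{\tr f(A,\sigma^2):f\text{ is admissible}\}.
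\]
The supremum is approached, as $m\to\infty$, by martingales with $c_k=\sigma/\sqrt m$ and nonrandom eigenvalues.
\end{theo}

The upper bounds in both theorems come from the following lemma.

\begin{lem}\label{lem:1}
Under (\ref{eq:ass}), $\E\,\N_x(X_m)\le\tr f(A,\sigma^2)$ for every admissible $f$.
\end{lem}

To deduce (\ref{eq:main}), let $\epsilon>0$ and $f(y,s):=F(a)$ with $a=(x-y)/\sqrt{s+\epsilon}$. Then
\[
f_y=\frac{C_*\psi(a)}{\sqrt{s+\epsilon}},\qquad f_s=\frac{C_*a\psi(a)}{2(s+\epsilon)}\ge0 .
\]
Thus (\ref{eq:adm}) is equivalent to
\begin{equation}\label{eq:psi}
\bigl(2-a(b-a)\bigr)\psi(a)\le\bigl(2+b(b-a)\bigr)\psi(b)\qquad(a<b),
\end{equation}
which is proved in Appendix \ref{app:two}. Lemma \ref{lem:1} and the limit $\epsilon\to0$ give (\ref{eq:main}).

For the lower bounds we need some notation. For $t\ge0$, the eigenvalues of the matrix $\left(\begin{smallmatrix}y&\pm\sqrt t\\ \pm\sqrt t&z\end{smallmatrix}\right)$ do not depend on the sign, and they are
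\[
\ell_\pm(y,z,t):=\frac{y+z}2\pm\sqrt{\frac{(y-z)^2}4+t}.
\]
Both are nondecreasing in $y$ and $z$. Applying this operation with $t$ and then with $t'$ has the same effect as applying it with $t+t'$. Also, $\ell_\pm(y,y,t)=y\pm\sqrt t$.

Fix $v>0$ and put $S:=\R\times[0,v)$. The first coordinate is a position and the second is the remaining time. All measures in sections \ref{sec:main}--\ref{sec:l4} have finite support, and $[y,s]$ denotes the unit mass at $(y,s)\in S$. A \emph{move} is a signed measure on $S$ of one of the following types:
\begin{itemize}
\item[(M1)] $[\ell_+(y,z,t),s-t]+[\ell_-(y,z,t),s-t]-[y,s]-[z,s]$, where $0<t\le s$;
\item[(M2)] $[y',s']-[y,s]$, where $y'\le y$ and $s'\le s$;
\item[(M3)] $-[y,s]$.
\end{itemize}
Let $\mathcal K$ be the set of finite nonnegative combinations of moves. For a measure $\mu\ge0$ on $\R$, let $Y(\mu;x,v)$ be the supremum of all $w\ge0$ such that
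\begin{equation}\label{eq:plan}
\nu+\kappa=w\,[x,0]
\end{equation}
for some $\kappa\in\mathcal K$ and some measure $\nu\ge0$ on $S$ whose projection on $\R$ is at most $\mu$. As a function of $\mu$, $Y$ is nondecreasing, superadditive and positively homogeneous, and $0\le Y\le\mu(\R)$. We write $\mu_A$ for the counting measure of the eigenvalues of $A$.

\begin{lem}\label{lem:2}
Let $w<Y(\mu_A;x,\sigma^2)$. There is an integer $L$ such that, for every sufficiently large $m$, some martingale starting at $A\otimes I_L$ satisfies (\ref{eq:ass}) with $c_k=\sigma/\sqrt m$, has nonrandom eigenvalues, and has $\N_x(X_m)>wL$. It is real if $A$ is real.
\end{lem}

\begin{lem}\label{lem:3}
Let $\Lambda\subset\R$ be nonempty and let $h:\Lambda\to[0,\infty)$. Suppose that $Y(\mu;x,v)\le\int h\,d\mu$ for every $\mu\ge0$ on $\Lambda$. Then there is a function $g:S\to[0,\infty)$, nondecreasing in each variable, such that $g(x,0)\ge1$, $g(y,s)\le h(y)$ for $y\in\Lambda$, and
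\begin{equation}\label{eq:move}
\sum_\pm g\bigl(\ell_\pm(y,z,t),s-t\bigr)\le g(y,s)+g(z,s)\qquad(y,z\in\R,\ 0<t\le s<v).
\end{equation}
\end{lem}

\begin{lem}\label{lem:4}
If $Y(\mu;0,1)\le C\int Q(-y)\,\mu(dy)$ for every $\mu\ge0$ on $\R$, then $C\ge C_*$.
\end{lem}

The tightness in Theorem \ref{th:1} follows from Lemmas \ref{lem:2} and \ref{lem:4}. By translation and scaling we may take $x=0$ and $\sigma=1$. For $C<C_*$, Lemma \ref{lem:4} gives a measure $\mu$ with $Y(\mu;0,1)>C\int Q(-y)\,\mu(dy)$. The strict inequality survives if we raise the weights of $\mu$ slightly to rational numbers and then clear denominators. So we may assume that $\mu=\mu_A$ for a real diagonal $A$. Lemma \ref{lem:2} with $w=C\tr Q(-A)$ gives the required martingales, whose initial matrix is $A\otimes I_L$.

\section{Proof of lemma 1}\label{sec:l1}

Let $B$ be a fixed Hermitian matrix, and let $D$ be a random Hermitian matrix with $\E D=0$ and $\|D\|\le c$. We claim that
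\begin{equation}\label{eq:step}
\E\tr f(B+D,s-c^2)\le\tr f(B,s)\qquad(c^2\le s\le\sigma^2).
\end{equation}
Applied conditionally on $\mathcal F_{k-1}$, this shows that $\tr f(X_k,\sigma^2-\sum_{i\le k}c_i^2)$ is a supermartingale. Its final value is at least $\N_x(X_m)$, so the lemma follows.

For $0\le\theta\le1$, put $P:=B+\theta D$ and $U(\theta):=\E\tr f(P,s-\theta^2c^2)$. For fixed $\theta>0$, write $\alpha:=f_y(\cdot,s-\theta^2c^2)$ and $\beta:=f_s(\cdot,s-\theta^2c^2)$. Then
\begin{equation}\label{eq:U}
U'(\theta)=\E\tr[\alpha(P)D]-2\theta c^2\,\E\tr\beta(P).
\end{equation}
Let $D'$ be an independent copy of $D$, and put $P':=B+\theta D'$. Let $e_i$ and $e'_j$ be orthonormal eigenbases of $P$ and $P'$, with eigenvalues $y_i$ and $y'_j$. By (\ref{eq:adm}),
\begin{align*}
\tr[(\alpha(P)-\alpha(P'))(P-P')]
&=\sum_{i,j}(\alpha(y_i)-\alpha(y'_j))(y_i-y'_j)\,|\langle e_i,e'_j\rangle|^2\\
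&\le\sum_{i,j}(\beta(y_i)+\beta(y'_j))(y_i-y'_j)^2\,|\langle e_i,e'_j\rangle|^2\\
&=\tr[(\beta(P)+\beta(P'))(P-P')^2].
\end{align*}
We take expectations, using $P-P'=\theta(D-D')$, independence and $\E D=0$. The result is
\begin{equation}\label{eq:key}
2\theta\,\E\tr[\alpha(P)D]\le2\theta^2\,\E\tr[\beta(P)(D^2+\E D^2)].
\end{equation}
Since $\beta\ge0$ and $D^2+\E D^2\le2c^2I$, relations (\ref{eq:U}) and (\ref{eq:key}) give $U'\le0$. This proves (\ref{eq:step}).

\medskip\noindent\textit{Remark.} The same proof applies to self-adjoint martingales in a von Neumann algebra with a faithful normal tracial state $\tau$. Let $\mathcal E$ be the trace-preserving conditional expectation onto the past. The form $(\alpha,\beta)\mapsto\tau[\mathcal E(\alpha(P))\,\mathcal E(\beta(P))]$ is nonnegative on pairs of nonnegative continuous functions, so it is represented by a symmetric measure $\pi\ge0$ on $\R^2$. From $\mathcal EP=B$ and $\mathcal E(P^2)=B^2+\theta^2\mathcal E(D^2)$, we get
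\begin{align*}
\int(\alpha(y)-\alpha(z))(y-z)\,d\pi&=2\theta\,\tau[\alpha(P)D],\\
\int(\beta(y)+\beta(z))(y-z)^2\,d\pi&=2\theta^2\,\tau[\beta(P)(D^2+\mathcal E(D^2))].
\end{align*}
Hence (\ref{eq:key}) still holds, and $\tau[1_{[x,\infty)}(X_m)]\le C_*\,\tau[Q((x-X_0)/\sigma)]$. The constant is optimal in this setting too, because matrix martingales are a special case.

\section{Proof of lemma 2}\label{sec:l2}

Choose a relation $\nu+\kappa=w'[x,0]$ as in (\ref{eq:plan}) with $w'>w$, and fix the finitely many points and moves that occur in it. The weights of $\nu$, the coefficients of $\kappa$, and $w'$ satisfy a finite system of linear equalities and weak inequalities with integer coefficients. Rational solutions of such a system are dense among its real solutions. We may therefore take all these numbers rational, while keeping $w'>w$. We multiply them by a common denominator $L$ and regard each unit of mass as a token.

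Let $\sigma^2>s_0>\dots>s_J=0$ be the times that occur. We go through them in this order. At time $s_i$, we first place the tokens of $L\nu$ that belong to this time. Next we perform the moves (M2) that stay at time $s_i$, in decreasing order of their starting positions. Finally we start all other moves whose starting time is $s_i$. At each point of $S$, every arrival then precedes every departure. The balance (\ref{eq:plan}) therefore guarantees that each move finds the tokens it needs, and $w'L$ tokens end at $(x,0)$.

We now attach the tokens to distinct vectors of an orthonormal eigenbasis of the current matrix. We do this so that the eigenvalue is at least the position of the token whenever a move starts or ends. This is possible initially, because the projection of $L\nu$ is at most the counting measure of $A\otimes I_L$. Moves (M2) and (M3) require no change of the matrix.

Divide each interval $[s_i,s_{i-1}]$ into $\lceil m(s_{i-1}-s_i)/\sigma^2\rceil$ equal pieces. For a piece of length $t$, let the jump of the martingale be
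\[
\varepsilon\sqrt t\sum_{(e,e')}\bigl(e\,e'^*+e'e^*\bigr).
\]
Here $\varepsilon$ is a new independent fair sign, and the sum runs over the pairs of vectors whose tokens are in a move (M1) during this piece. The pairs are disjoint, so the jump has norm at most $\sqrt t\le\sigma/\sqrt m$. Its conditional mean is zero.

If $e,e'$ have eigenvalues $y,z$, then their span is invariant under the new matrix, with eigenvalues $\ell_\pm(y,z,t)$ for either value of $\varepsilon$. We attach the two tokens to the new eigenvectors in this span. All other basis vectors and eigenvalues are unchanged. By the composition and monotonicity properties of $\ell_\pm$, the two eigenvalues at the end of a move (M1) are at least the positions prescribed by that move.

The eigenvalues of this martingale are nonrandom, and at least $w'L$ of them end in $[x,\infty)$. The number of jumps is at most $ms_0/\sigma^2+J$, which is at most $m$ for large $m$. We append zero jumps to get exactly $m$. If $A$ is real, all the vectors can be chosen real.

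\section{Proof of lemma 3 and theorem 2}\label{sec:l3}

\subsection{Proof of lemma 3}

On the vector space of finitely supported signed measures $\xi$ on $S$, define
\[
p(\xi):=\sup\Bigl\{w-\int h(y)\,d\nu(y,s)\ :\ \xi+\nu+\kappa=w[x,0]\Bigr\}.
\]
The supremum runs over $w\ge0$, $\kappa\in\mathcal K$ and $\nu\ge0$ supported in $\Lambda\times[0,v)$. The functional $p$ is superadditive and positively homogeneous. The hypothesis gives $p(0)=0$.

We check that $p$ is finite. By (M3), $p([y,s])\ge0$. To bound $p(-[y,s])$ from below, choose $\lambda\in\Lambda$, $s'\in(s,v)$, and an integer $j\ge1$ with $\lambda+\sqrt{j(s'-s)}\ge y$. Start from $\nu=2^j[\lambda,s']$. Apply (M1) $j$ times with equal positions and $t=(s'-s)/j$, discarding the lower half of the mass each time. A final move (M2) leaves exactly $[y,s]$. Thus $p(-[y,s])\ge-2^jh(\lambda)$. Superadditivity now gives $p>-\infty$ everywhere, and then $p(\xi)\le-p(-\xi)<\infty$.

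By the Hahn--Banach theorem, there is a linear functional $\mathcal L\ge p$. Put $g(y,s):=\mathcal L([y,s])$. For every move $\kappa$ we have $p(-\kappa)\ge0$, so $\mathcal L(\kappa)\le0$. For the three types of moves, this gives (\ref{eq:move}), monotonicity and nonnegativity, respectively. Finally, $p([x,0])\ge1$ gives $g(x,0)\ge1$, and $p(-[y,s])\ge-h(y)$ gives $g(y,s)\le h(y)$ for $y\in\Lambda$.

\subsection{Proof of theorem 2}\label{sec:th2}

We may take $x=0$. Write $Y_\epsilon:=Y(\mu_A;-\epsilon,\sigma^2+\epsilon)$, and let $I$ denote the infimum in the theorem. Lemmas \ref{lem:1} and \ref{lem:2} give $Y_0\le T(A,0,\sigma)\le I$. We show that $I\le Y_\epsilon$ for $\epsilon>0$ and that $\limsup_{\epsilon\to0}Y_\epsilon\le Y_0$. This proves the formula, and Lemma \ref{lem:2} then gives the last assertion of the theorem.

Let $\Lambda$ be the spectrum of $A$. The function $Y(\cdot\,;-\epsilon,\sigma^2+\epsilon)$ is concave, homogeneous and nonnegative on the finite-dimensional cone of measures $\mu\ge0$ on $\Lambda$. The measure $\mu_A$ is an interior point of this cone. A supporting hyperplane therefore gives $h\ge0$ with $Y(\mu;-\epsilon,\sigma^2+\epsilon)\le\int h\,d\mu$, with equality at $\mu_A$.

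Let $g$ be given by Lemma \ref{lem:3}. It is monotone in each variable, hence Lebesgue measurable. Take a smooth probability density $\eta$ with compact support in $(0,\epsilon)$, and put
\[
f(y,s):=\iint g(y-y',s+s')\,\eta(y')\eta(s')\,dy'\,ds'\qquad(0\le s\le\sigma^2).
\]
This function is smooth. It and each of its derivatives are bounded on every set $(-\infty,R]\times[0,\sigma^2]$. Monotonicity of $g$ gives $f_s\ge0$, $f(y,s)\ge1$ for $y\ge0$, and $\tr f(A,\sigma^2)\le\int h\,d\mu_A=Y_\epsilon$.

Relation (\ref{eq:move}) is invariant under translations, so $f$ satisfies it too. For $y>z$ we have $\partial_t\ell_\pm(y,z,t)|_{t=0}=\pm1/(y-z)$. Differentiating (\ref{eq:move}) at $t=0$ gives (\ref{eq:adm}) for $s>0$, and continuity extends it to $s=0$. Hence $f$ is admissible and $I\le Y_\epsilon$.

Next let $\theta^2:=(\sigma^2-\epsilon)/(\sigma^2+\epsilon)$. The map $(y,s)\mapsto(\theta(y+\epsilon),\theta^2s)$ sends moves to moves. Therefore
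\[
Y_\epsilon=Y(\mu_{\theta(A+\epsilon)};0,\sigma^2-\epsilon).
\]
There is a constant $K>0$ such that $\theta(y+\epsilon)\le y+K\epsilon$ for all $y\in\Lambda$ and all small $\epsilon$. Place $\mu_A$ at time $\sigma^2-\epsilon/2$. Using (M1) with equal positions, let each atom perform a simple random walk with step $K\epsilon$ for at most $\lfloor1/(2K^2\epsilon)\rfloor$ steps, stopped when it first gets one step above its starting point. This takes time at most $\epsilon/2$. By recurrence, the fraction $\rho_\epsilon$ of the mass that is stopped tends to $1$. Moves (M2) and (M3) then show that $Y_0\ge\rho_\epsilon Y_\epsilon$, which completes the proof.

\section{Proof of lemma 4}\label{sec:l4}

Apply Lemma \ref{lem:3} with $x=0$, $v=1$, $\Lambda=\R$ and $h(y)=CQ(-y)$. Replacing $g(y,s)$ by its right limit in $y$ preserves all the conclusions of that lemma and makes $g$ jointly Borel. For $0<s<1$, put
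\[
G_s(a):=g(-a\sqrt s,s).
\]
Each $G_s$ is nonincreasing, takes values in $[0,C]$, and satisfies $G_s(0)\ge1$. We average these functions over scales and compare the limit with $F$.

\medskip\noindent\textit{1) A bound on the tail of $G_s$.}
We iterate (\ref{eq:move}) with equal positions and apply the central limit theorem to the bounded monotone function $g(\cdot,s)$. This gives $g(y,s')\ge\E\,g(y+\sqrt{s'-s}\,Z,s)$ for $s<s'<1$. Letting $s'\to1$, we obtain
\[
\frac1{\sqrt{1-s}}\int g(-w,s)\,\varphi\Bigl(\frac{w-z}{\sqrt{1-s}}\Bigr)dw\le CQ(z)\le C\,\frac{\varphi(z)}z\qquad(z>0).
\]
Substituting $w=a\sqrt s$ and $z=\beta/\sqrt s$ with $\beta>0$ yields
\begin{equation}\label{eq:lap}
\beta\int G_s(a)\exp\Bigl(\frac{2\beta a-\beta^2-sa^2}{2(1-s)}\Bigr)da\le C .
\end{equation}

\medskip\noindent\textit{2) Averaging over scales.}
By Helly's theorem, the functions $n^{-1}\int_0^nG_{e^{-q}}\,dq$ converge pointwise along a sequence $n\to\infty$. The limit $G$ is nonincreasing, takes values in $[0,C]$, and satisfies $G(0)\ge1$.

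As $s\to0$, the exponential in (\ref{eq:lap}) converges uniformly on bounded intervals. We restrict the integral to such an interval, average, pass to the limit, and then let the interval grow. This gives
\begin{equation}\label{eq:lap2}
\beta\int G(a)\,e^{\beta a-\beta^2/2}\,da\le C\qquad(\beta>0).
\end{equation}
In particular, $G(+\infty)=0$.

For $0<t<1$, relation (\ref{eq:move}) with positions $-a\sqrt s$, $-b\sqrt s$ and duration $ts$ reads
\[
\sum_\pm G_{s(1-t)}\Bigl(\frac{\ell_\pm(a,b,t)}{\sqrt{1-t}}\Bigr)\le G_s(a)+G_s(b).
\]
Replacing $s$ by $s(1-t)$ shifts $q$ by a constant, which changes the averages by $O(1/n)$. Hence
\begin{equation}\label{eq:G}
\sum_\pm G\Bigl(\frac{\ell_\pm(a,b,t)}{\sqrt{1-t}}\Bigr)\le G(a)+G(b)\qquad(a,b\in\R,\ 0<t<1).
\end{equation}

\medskip\noindent\textit{3) The case $a=b$.}
Integrate (\ref{eq:G}) with $a=b$ against a smooth function $\chi\ge0$ of compact support. A change of variables gives
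\[
\int G(a)\Bigl[\sqrt{1-t}\sum_\pm\chi\bigl(a\sqrt{1-t}\mp\sqrt t\bigr)-2\chi(a)\Bigr]da\le0 .
\]
Dividing by $t$ and letting $t\to0$, we get $\int G\,(\chi''-(a\chi)')\,da\le0$. Thus $G''+aG'\le0$, or equivalently $(G'/\varphi)'\le0$, in the sense of distributions.

It follows that $G'=-k\varphi$ for a nondecreasing function $k$. The monotone function $G$ therefore agrees almost everywhere, and hence everywhere, with a locally Lipschitz function. It is differentiable outside a countable set.

We claim that $k\le C$. If $k(a_0)=K>C$, then $G\ge KQ$ on $[a_0,\infty)$. Since $\beta\int_\R Q(a)e^{\beta a-\beta^2/2}da=1$, the left side of (\ref{eq:lap2}) is at least $K(1-e^{\beta a_0-\beta^2/2})$. This exceeds $C$ for large $\beta$, a contradiction. So $\gamma:=-G'$ satisfies $\gamma\le C\varphi$.

\medskip\noindent\textit{4) The case $a<b$.}
Suppose that $G$ is differentiable at $a$ and $b$. At $t=0$, the two arguments on the left of (\ref{eq:G}) are $a$ and $b$, and their derivatives in $t$ are $a/2-1/(b-a)$ and $b/2+1/(b-a)$. Hence
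\[
\bigl(2-a(b-a)\bigr)\gamma(a)\le\bigl(2+b(b-a)\bigr)\gamma(b).
\]
For $0<a<\sqrt3$, we choose $b=u(a)$ and use $\gamma(b)\le C\varphi(b)$. By Appendix \ref{app:min}, this gives $\gamma(a)\le C\psi(a)$ for all but countably many such $a$. For $a\ge\sqrt3$, the same inequality was obtained in step 3. Therefore
\[
1\le G(0)=\int_0^\infty\gamma(a)\,da\le C\int_0^\infty\psi(a)\,da=\frac C{C_*},
\]
which proves the lemma.

\section{Asymptotics}\label{sec:asym}

We now consider martingales that start at zero, which is the setting of the scalar limit $2Q(r)$. Put $\Psi(r):=T(0,r,1)$. By Theorem \ref{th:2}, this is the tight dimension-free bound on the expected fraction of eigenvalues that are at least $r\sigma$. It is also the limit, as $m\to\infty$, of the tight dimension-free bound for $m$ equal jump bounds.

\begin{col}\label{col:2}
For $r\ge1$ and $b:=r-2/r$,
\[
p(r):=\Bigl(2+(r+b)\frac{1-Q(b)}{\varphi(b)}\Bigr)^{-1}\le\Psi(r)\le\frac{2e^3}9\,Q(r).
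\]
The upper bound holds for all real $r$, and $p(r)/Q(r)\to e^2/2$ as $r\to\infty$.
\end{col}

For the upper bound, take $t<r$, $\epsilon>0$ and
\[
f(y,s):=\frac{\E(y+\sqrt{s+\epsilon}\,Z-t)_+^3}{(r-t)^3}.
\]
Then $f_s=f_{yy}/2$ is nonnegative and convex in $y$, so (\ref{eq:adm}) is the trapezoid inequality for a convex function. Jensen's inequality gives $f\ge1$ for $y\ge r$. Thus $\Psi(r)\le\inf_{t<r}\E(Z-t)_+^3/(r-t)^3$. This infimum is at most $(2e^3/9)Q(r)$ by a theorem of Pinelis \cite[Theorem 1.2]{P06}.

For the lower bound, it suffices to prove $f(0,1)\ge p:=p(r)$ for the smooth admissible functions constructed in section \ref{sec:th2}. Put $K:=p(r+b)/\varphi(b)\ge0$. Let $\omega$ be the measure with mass $p$ at each of $r$ and $b$, and with density $K\varphi$ on $(-\infty,b)$. It has total mass $1$. Define $V(t):=\int f(y\sqrt t,1-t)\,\omega(dy)$.

We integrate by parts on $(-\infty,b)$ and use $r/2=1/(r-b)$. Omitting the time argument $1-t$, we find
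\begin{align*}
V'(t)={}&p\Bigl[\frac{f_y(r\sqrt t)-f_y(b\sqrt t)}{(r-b)\sqrt t}-f_s(r\sqrt t)-f_s(b\sqrt t)\Bigr]\\
&+K\int_{-\infty}^b\Bigl(\frac12f_{yy}-f_s\Bigr)(y\sqrt t)\,\varphi(y)\,dy .
\end{align*}
Both terms are nonpositive, by (\ref{eq:adm}) and its limit $z\to y$. Hence $f(0,1)=V(0)\ge V(1)\ge p$. Finally, $\varphi(b)=e^{2-2/r^2}\varphi(r)$ and $Q(r)\sim\varphi(r)/r$ give the stated limit.

Table \ref{tab} shows rounded values. The scalar limit is exceeded by a constant factor even for martingales that start at zero. The constants satisfy
\[
2<\frac{e^2}2\approx3.69<\frac{2e^3}9\approx4.46<C_*\approx4.73 .
\]
In particular, approaching $C_*$ requires an initial matrix that is not a multiple of the identity.

\begin{table}[h]
\centering
\begin{tabular}{lcccc}
\hline
$r$&1&2&3&4\\
\hline
Scalar limit $2Q(r)$&0.317&0.0455&0.00270&$6.33\times10^{-5}$\\
Matrix lower bound $p(r)$&0.500&0.0804&0.00492&$1.16\times10^{-4}$\\
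Matrix upper bound $\frac{2e^3}9Q(r)$&0.708&0.102&0.00603&$1.41\times10^{-4}$\\
Azuma--Hoeffding $e^{-r^2/2}$&0.607&0.135&0.0111&$3.35\times10^{-4}$\\
\hline
\end{tabular}
\caption{Bounds on the expected fraction of eigenvalues at or above $r\sigma$ when $A=0$.}\label{tab}
\end{table}

\section{Conclusion}\label{sec:con}

We found the best constant in the Gaussian form of the Azuma--Hoeffding inequality for the spectral tail of a matrix martingale with an arbitrary initial matrix. We also reduced the dimension-free tight bound for each initial spectrum to the scalar inequality (\ref{eq:adm}).

Three questions are not settled here. For $A=0$, we have a variational formula and two-sided estimates, but no closed form. We do not claim that $C_*$ is optimal in Corollary \ref{col:1} for $j=1$ alone. Finally, our variance parameter is $\sum_kc_k^2$, and the best constant for the matrix-valued variance of \cite{T12} is not determined.

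\appendix
\section{Properties of $\psi(a)$}

\subsection{A minimum formula}\label{app:min}

For $0<a\le b<a+2/a$, put
\[
R(a,b):=\frac{2+b(b-a)}{2-a(b-a)}.
\]
We show that
\begin{equation}\label{eq:min}
\psi(a)=\min_{a\le b<a+2/a}\varphi(b)R(a,b)\qquad(a>0).
\end{equation}
Direct differentiation gives
\[
\frac{\partial}{\partial b}\log\bigl(\varphi(b)R(a,b)\bigr)=\frac{(b-a)^2\,\bigl(a(b^2-1)-2b\bigr)}{(2+b(b-a))(2-a(b-a))}.
\]
If $a\ge\sqrt3$, this is positive for $b>a$. The minimum is then attained at $b=a$ and equals $\varphi(a)$.

If $0<a<\sqrt3$, the quadratic $a(b^2-1)-2b$ has the single positive root $u=u(a)>\sqrt3$, where it changes from negative to positive. Since $a=2u/(u^2-1)$,
\[
2+u(u-a)=\frac{(u^2-2)(u^2+1)}{u^2-1},\qquad 2-a(u-a)=\frac{2(u^2+1)}{(u^2-1)^2}>0 .
\]
So $u$ lies in the permitted range and is the minimizer, and $R(a,u)=\frac12(u^2-1)(u^2-2)$. This proves (\ref{eq:min}). Taking $b=a$ in (\ref{eq:min}) gives $\psi\le\varphi$.

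\subsection{The two-point inequality}\label{app:two}

We prove (\ref{eq:psi}). Its right side is always nonnegative, so we may assume $a>0$ and $2-a(b-a)>0$. The claim is then $\psi(a)\le R(a,b)\psi(b)$. For $b\ge\sqrt3$, this follows from (\ref{eq:min}).

Let $0<a<b<\sqrt3$ and $u:=u(b)$. Expanding the products gives the identity
\begin{align*}
&\bigl(2+b(b-a)\bigr)\bigl(2+u(u-b)\bigr)\bigl(2-a(u-a)\bigr)\\
&\qquad-\bigl(2-a(b-a)\bigr)\bigl(2-b(u-b)\bigr)\bigl(2+u(u-a)\bigr)\\
&=2(b-a)(u-b)(u-a)(a+b+u-abu).
\end{align*}
The last factor is affine in $a$. It is positive at $a=0$, and it vanishes at $a=u$ because $b(u^2-1)=2u$. So it is positive for $0<a<b$.

The subtracted product is positive, so the identity shows that $2-a(u-a)>0$ and $R(a,u)\le R(a,b)R(b,u)$. By (\ref{eq:min}),
\[
\psi(a)\le\varphi(u)R(a,u)\le R(a,b)R(b,u)\varphi(u)=R(a,b)\psi(b).
\]

\subsection{The integral}\label{app:int}

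The substitution $a=2u/(u^2-1)$ maps $(\sqrt3,\infty)$ onto $(0,\sqrt3)$, and $|da/du|=2(u^2+1)/(u^2-1)^2$. Therefore
\[
\int_0^\infty\psi(a)\,da=\int_{\sqrt3}^\infty\Bigl(\frac{(u^2-2)(u^2+1)}{u^2-1}+1\Bigr)\varphi(u)\,du=\int_{\sqrt3}^\infty\frac{u^4-3}{u^2-1}\,\varphi(u)\,du=\frac1{C_*}.
\]
Numerical quadrature gives $0.2112$ for this integral. The numerical value is not used in the proofs of the theorems and corollaries.

\begin{thebibliography}{99}
\bibitem{AW02} R. Ahlswede and A. Winter, Strong converse for identification via quantum channels, \emph{IEEE Trans. Inform. Theory} 48 (2002), 569--579.
\bibitem{A67} K. Azuma, Weighted sums of certain dependent random variables, \emph{T\^ohoku Math. J.} 19 (1967), 357--367.
\bibitem{B01} V. Bentkus, An inequality for large deviation probabilities of sums of bounded i.i.d. random variables, \emph{Lithuanian Math. J.} 41 (2001), 112--119.
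\bibitem{BD15} V. Bentkus and D. Dzindzalieta, A tight Gaussian bound for weighted sums of Rademacher random variables, \emph{Bernoulli} 21 (2015), 1231--1237.
\bibitem{BGH01} S. G. Bobkov, F. G\"otze and C. Houdr\'e, On Gaussian and Bernoulli covariance representations, \emph{Bernoulli} 7 (2001), 439--451.
\bibitem{B84} D. L. Burkholder, Boundary value problems and sharp inequalities for martingale transforms, \emph{Ann. Probab.} 12 (1984), 647--702.
\bibitem{D62} F. J. Dyson, A Brownian-motion model for the eigenvalues of a random matrix, \emph{J. Math. Phys.} 3 (1962), 1191--1198.
\bibitem{D13} D. Dzindzalieta, Random walks maximizing the probability to visit an interval, arXiv:1305.6735.
\bibitem{H63} W. Hoeffding, Probability inequalities for sums of bounded random variables, \emph{J. Amer. Statist. Assoc.} 58 (1963), 13--30.
\bibitem{JLZ26} Y. Jiao, S. Luo and D. Zhou, Large deviation inequalities for noncommutative martingales, arXiv:2604.04935.
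\bibitem{K19} G. Kato, A tight bound of tail probabilities for a discrete-time martingale with uniformly bounded jumps, arXiv:1905.06003.
\bibitem{MJCFT14} L. Mackey, M. I. Jordan, R. Y. Chen, B. Farrell and J. A. Tropp, Matrix concentration inequalities via the method of exchangeable pairs, \emph{Ann. Probab.} 42 (2014), 906--945.
\bibitem{NVV22} F. Nazarov, V. Vasyunin and A. Volberg, On a Bellman function associated with the Chang--Wilson--Wolff theorem: a case study, \emph{St. Petersburg Math. J.} 33 (2022).
\bibitem{P06} I. Pinelis, On normal domination of (super)martingales, \emph{Electron. J. Probab.} 11 (2006), 1049--1070; arXiv:math/0512382.
\bibitem{SM14} G. Sadeghi and M. S. Moslehian, Noncommutative martingale concentration inequalities, \emph{Illinois J. Math.} 58 (2014), 561--575.
\bibitem{T12} J. A. Tropp, User-friendly tail bounds for sums of random matrices, \emph{Found. Comput. Math.} 12 (2012), 389--434.
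\end{thebibliography}

\end{document}
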